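# From Denoising to Divergence: A Counterexample to Exact Recovery by D-AMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising-based approximate message passing (D-AMP) reconstructs a signal of length $n$ from $\delta n$ random measurements by calling a denoiser repeatedly. Its state evolution predicts exact recovery from noiseless measurements when the denoiser is Lipschitz, monotone, and has mean square error at most $\kappa\sigma^2$ with $\kappa<\delta$. Must the algorithm itself converge under these conditions? We show that it need not. For every $\delta<1$ and $\kappa>0$ we construct a smooth, 3-Lipschitz family of denoisers that meets the conditions for a one-point signal class. It can be taken nonexpansive if $\delta\le1/30$. With Gaussian measurements and an exactly computed Onsager term, D-AMP follows its state evolution for $\Theta(\log n)$ iterations and then diverges exponentially, with probability tending to one. For a class of $2^k$ piecewise constant signals, with $k\le n/\log^3n$, a 9-Lipschitz variant brings the error back to its initial size within $O(\log n)$ iterations.

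## I. Introduction

### A. Denoising-based compressed sensing

We wish to recover $x_o\in\mathbb R^n$ from $y=\mathbf Ax_o$. The matrix $\mathbf A$ has $m=\lfloor\delta n\rfloor$ rows and i.i.d. $N(0,1/m)$ entries. Metzler, Maleki and Baraniuk [1] proposed to insert a generic family of denoisers $D_\sigma$ into the approximate message passing (AMP) algorithm of [2]. Starting from $x^0=0$ and $z^0=y$, their algorithm computes

$$
\begin{aligned}
x^{t+1}&=D_{\hat\sigma^t}(x^t+\mathbf A^*z^t),\qquad \hat\sigma^t=\|z^t\|/\sqrt m,\\
z^{t+1}&=y-\mathbf Ax^{t+1}+z^t\,\operatorname{div}D_{\hat\sigma^t}(x^t+\mathbf A^*z^t)/m .
\end{aligned}\tag{1}
$$

The last term is the Onsager correction. It is meant to make the input of the denoiser look like $x_o$ plus white Gaussian noise. When it does, the mean square error (MSE) follows a scalar recursion called state evolution.

The analysis in [1] asks that the denoisers be *proper*, *monotone* and *Lipschitz continuous*. Its Proposition 1 shows that state evolution tends to zero once $\delta$ exceeds the level $\kappa$ of a proper family. Its Finding 1, supported by simulations, says that state evolution describes the algorithm. Together they lead to the main recovery claim of that paper: slightly more than $\kappa n$ measurements suffice for D-AMP to recover $x_o$ exactly.

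### B. Main contributions

State evolution lets $n\to\infty$ at a fixed iteration, whereas exact recovery lets $t\to\infty$ in a fixed dimension. We show that the three conditions do not allow these limits to be exchanged, however small $\kappa/\delta$ is.

1. For a one-point class, we construct a single family $D_\sigma$ satisfying all three conditions for which (1) diverges with high probability (Theorem 1). Its Lipschitz constant is at most 3, and can be below 1 when $\delta\le 1/30$. The error exceeds its initial value within $O(\log n)$ iterations.
2. The return to the initial error also occurs for a large class of piecewise constant signals, where the denoiser does not know which signal was measured (Theorem 2).

The construction first uses affine denoising steps to concentrate the residual on a narrow band of singular values of $\mathbf A$. A few very accurate denoising steps then synchronize the oscillations within this band. After that, the distance from the denoiser's input to $x_o$ no longer matches $\hat\sigma^t\sqrt n$. Gaussian noise almost never produces such inputs, so the denoiser can pass them on with a large gain at almost no cost in risk. Most of the work is in keeping the synchronization forever.

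### C. Related work

*1) Validity of state evolution:* For a fixed number of iterations, state evolution was proved for separable denoisers in [3]. The closest positive result to our setting is that of Berthier, Montanari and Nguyen [4]. It covers uniformly Lipschitz non-separable denoisers, under technical conditions that include consistency of the Onsager coefficient. For separable denoisers, [5] reaches $o(\log n/\log\log n)$ iterations, and [6] reaches polynomially many for particular algorithms. Our example shows that no result for (1) based only on the three conditions can go beyond order $\log n$, even when state evolution is strongly contractive.

*2) Failures of message passing:* AMP can diverge for matrices without i.i.d. entries [7], and non-separable state evolution need not carry over to non-Gaussian matrices [8]. Discontinuous denoisers spoil the Onsager term, as observed in [1, Sec. VI] and corrected in [9], [10]. We know of no earlier example of divergence with a Gaussian matrix, smooth uniformly Lipschitz denoisers, and a state evolution that tends to zero.

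*3) Borrowed ideas:* Describing a linear iteration by the orthogonal polynomials of the Marchenko–Pastur law is standard; see [11]. Our period-three orbit is in the spirit of the cycles that defeat the heavy-ball method [12], [13]. Our way of changing the Onsager term is a smooth, low-amplitude version of the effect of a discontinuity.

### D. Structure of the paper

Section II states the results. Section III reduces D-AMP to products of $2\times2$ matrices. Section IV builds the denoiser, and Section V analyzes the algorithm. Two spectral estimates are proved in the Appendix.

## II. Denoiser Properties and Main Results

Let $\epsilon\sim N(0,I)$, and write $\mathcal R(\sigma,x_o)=\frac1n\mathbb E\|D_\sigma(x_o+\sigma\epsilon)-x_o\|^2$.

**Definition 1** ([1]). A family $D_\sigma$ is *proper of level* $\kappa$ for a class $\mathcal C$ if $\mathcal R(\sigma,x_o)\le\kappa\sigma^2$ for all $\sigma>0$ and $x_o\in\mathcal C$. It is *monotone* on $\mathcal C$ if $\mathcal R(\cdot,x_o)$ is nondecreasing for every $x_o\in\mathcal C$.

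State evolution is the recursion $\theta^0=\|x_o\|^2/n$, $\theta^{t+1}=\mathcal R(\sqrt{\theta^t/\delta},x_o)$. For a proper family, $\theta^t\le(\kappa/\delta)^t\theta^0$. Define

$$L_0(\delta)=\big[2\sqrt\delta\,(2+\sqrt\delta)(1+\sqrt\delta+\delta)\big]^{1/3}.$$

Then $L_0(\delta)<3\delta^{1/6}$, and $L_0(\delta)<1$ for $\delta\le1/30$.

**Theorem 1.** *Let $\delta,\kappa\in(0,1)$ and $L\ge L_0(\delta)$. There are constants $c,K>0$ such that, for all large $n$ and every nonzero $x_o\in\mathbb R^n$, there is a family $D_\sigma$ with the following properties.*

*(i) It is $C^\infty$ in $\sigma$ and its input, it is $L$-Lipschitz in its input, and $\|\partial_\sigma D_\sigma\|\le K\sqrt n$.*

*(ii) It is proper of level $\kappa$ and monotone for $\mathcal C=\{x_o\}$.*

*Moreover, for some $T\in[\log n,K\log n]$, with probability $1-o(1)$ the iterates (1) satisfy:*

*(iii) $\frac1n\|x^t-x_o\|^2=(1+o(1))\theta^t$ for all $t\le T$, and $\theta^T\le\theta^0/n$.*

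*(iv) For every $t\ge0$,*

$$\max\{\|x^t-x_o\|,\|x^{t+1}-x_o\|\}\ge n^{-K}e^{ct}\|x_o\|.$$

A one-point class is the easiest recovery problem, and it suffices to refute a claim about all classes. Our second result concerns a large class. For $k$ dividing $n$, let $\mathcal P_k\subset\{\pm1\}^n$ consist of the vectors that are constant on each of $k$ consecutive blocks of equal length.

**Theorem 2.** *Let $\delta,\kappa\in(0,1)$, let $n$ be large, and let $k\le n/\log^3n$ divide $n$. There is a smooth 9-Lipschitz family, proper of level $\kappa$ and monotone for $\mathcal P_k$, and there are times $T<T'=O(\log n)$, such that for each $x_o\in\mathcal P_k$, with probability $1-o(1)$,*

$$\|x^T-x_o\|^2\le\|x_o\|^2/n\qquad\text{and}\qquad\|x^{T'}-x_o\|\ge\|x_o\|.$$

**Remark 1.** Some lower bound on $L$ is necessary. With high probability $\|\mathbf A\|\le3/\sqrt\delta$. Put $N_t=\|x^t-x_o\|+3\|z^t\|/\sqrt\delta$. For a proper $L$-Lipschitz family, $\|x^{t+1}-x_o\|\le(2L+\sqrt\kappa)N_t$ and $|\operatorname{div}D_\sigma|\le nL$. Hence $N_{t+1}\le(21L+10\sqrt\kappa+o(1))N_t/\delta$. So D-AMP converges if $L,\sqrt\kappa\le\delta/32$.

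## III. D-AMP with Radial Denoisers

### A. Notation

From now on $\delta$ stands for $m/n$. The conditions imposed below on our constants are stable under this $o(1)$ change. The letters $c,C$ denote positive constants independent of $n$, and $\tilde O$ hides powers of $\log n$. Put

$$s=\sqrt\delta,\qquad \mathbf M=\mathbf A^*\mathbf A,\qquad \xi(\lambda)=\frac{1+\delta-\delta\lambda}{2s},\qquad\lambda_\pm=\frac{(1\pm s)^2}{\delta}.$$

On the *bulk* $[\lambda_-,\lambda_+]$ we write $\xi=\cos\alpha$ with $\alpha\in[0,\pi]$. Let $U_j=U_j(\xi)$ be the Chebyshev polynomials, so that $U_j=\sin((j+1)\alpha)/\sin\alpha$. Fix a unit vector $u$.

### B. Transfer matrices

Write $v^t=x^t+\mathbf A^*z^t-x_o$ and $z^t=-\mathbf Aw^t$, with $w^0=-x_o$. We call $(v^t,w^t)$ the *state*. Its *scale* and *ratio* are

$$R_t=\hat\sigma^t\sqrt n=\|\mathbf Aw^t\|/s,\qquad \rho_t=\|v^t\|/R_t .$$

Gaussian effective noise would give $\rho_t\approx1$.

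Suppose that at some step the denoiser returns $x_o+av+bu$ and has divergence $m\mu a$. We call $a$ the *gain*. Substituting in (1) shows that the next state is

$$aH_\mu(\mathbf M)(v,w)+b\,h(\mathbf M)u,\tag{2}$$

where

$$H_\mu(\lambda)(v,w)=v\,h(\lambda)+\mu w\,g(\lambda),\qquad h=(1-\lambda,1),\qquad g=(-\lambda,1).$$

If $a$ and $b$ are locally constant, then $\mu=1/\delta$. We call such a step *ordinary*. The matrix $G=sH_{1/\delta}$ has determinant 1 and trace $2\xi$. Its powers therefore obey the Chebyshev recurrence, and checking $j=-1,0$ gives

$$
\begin{aligned}
G^jh&=(P_j,U_j),&P_j&=(sU_{j+1}-U_j)/\delta,\\
G^jg&=(-\lambda U_j,W_j),&W_j&=U_j-sU_{j-1}.
\end{aligned}\tag{3}
$$

At $\lambda=0$ the first row of $H_\mu$ is $(1,0)$. Thus $P_j(0)=s^j$, and the component of $w$ in the kernel of $\mathbf A$ never affects the algorithm.

The Marchenko–Pastur law $\nu_*$ of $\mathbf M$ has an atom $1-\delta$ at zero and density $2\sin^2\alpha/(\pi\lambda)$ in $\alpha$.

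**Lemma 1.** *We have $\int\lambda U_jU_k\,d\nu_*=\mathbb 1_{j=k}$ for $j,k\ge0$, and $\int P_jP_k\,d\nu_*=\mathbb 1_{j=k}/\delta$ for $j,k\ge-1$.*

*Proof.* The first identity is the orthogonality of sines. For the second, use $\delta\lambda=|1-se^{i\alpha}|^2$ and $\delta P_j\sin\alpha=-\operatorname{Im}[e^{i(j+1)\alpha}(1-se^{i\alpha})]$. The bulk contributes

$$\frac1{\pi\delta}\int_0^\pi\operatorname{Re}\Big[e^{i(j-k)\alpha}-e^{i(j+k+2)\alpha}\frac{1-se^{i\alpha}}{1-se^{-i\alpha}}\Big]d\alpha=\frac{\mathbb 1_{j=k}}\delta-(1-\delta)s^{j+k}.$$

The atom cancels the last term. ∎

### C. Changing the Onsager coefficient

Fix a smooth function $S$ of period $n^{-3}$ with $|S|\le n^{-3}$ and $|S'|\le Cn^{18}$, such that $S'=1$ outside one interval of length $n^{-21}$ in each period. For an offset $\omega$ to be chosen later, put

$$E_\mu(\rho)=\exp\big[(m\mu-n)S(\log\rho+\omega)\big].$$

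We use only bounded $\mu$ and $\mu=n$. In both cases $E_\mu=1+O(1/n)$ and $|\rho E_\mu'|\le Cn^{20}$.

Call $\rho$ *regular* if $S'(\log\rho+\omega)=1$. At a regular ratio, the map $v\mapsto aE_\mu(\|v\|/R)v$ has divergence

$$aE_\mu\,[n+(m\mu-n)S']=m\mu\,aE_\mu.$$

It therefore applies exactly a multiple of $H_\mu$ to the state. If $a\le Cn^{-21}$, its Lipschitz constant is $O(1/n)$. We call this a *weak* step.

### D. Random matrix facts

Let $\nu$ be the spectral measure of $\mathbf M$ at $u$, and let $\Omega=\{\lambda:|\xi(\lambda)|\le1+n^{-1/3}\}$. The following hold with probability $1-o(1)$, and we assume them throughout.

- **(E1)** All nonzero eigenvalues of $\mathbf M$ lie in $\Omega$.
- **(E2)** The spectral measures of $\mathbf M$ at $u$ and at $x_o/\|x_o\|$ are within Kolmogorov distance $n^{-1/4}$ of $\nu_*$.
- **(E3)** Every nonzero eigenvalue has $\nu$-mass at least $n^{-4}$.

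Indeed, the singular values of $\sqrt m\mathbf A$ lie in $[\sqrt n-\sqrt m-r,\sqrt n+\sqrt m+r]$ with probability at least $1-2e^{-r^2/2}$ [14]. For an aspect ratio bounded away from 0 and 1, the empirical eigenvalue distribution is within Kolmogorov distance $O(n^{-1/2})$ of $\nu_*$ in probability [15]. Finally, the coordinates of a fixed unit vector in the eigenbasis are uniform on the sphere and independent of the eigenvalues. With high probability the partial sums of their squares deviate from their means by $\tilde O(n^{-1/2})$. Each square is below $n^{-4}$ with probability $O(n^{-3/2})$.

For $j=O(\log n)$ we have $|U_j|\le2(j+1)$ on $\Omega$, and the derivatives of $U_j$ of any fixed order are $\tilde O(1)$ there. By (E1) and (E2), replacing $\nu$ by $\nu_*$ changes an integral by $\tilde O(n^{-1/4})$ whenever the integrand has size and variation $\tilde O(1)$ on $\{0\}\cup\Omega$.

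## IV. Construction of the Denoiser

### A. An expanding orbit of period three

We will concentrate the state near

$$\lambda_0=\Lambda/\delta,\qquad \Lambda=1+s+s^2,$$

which corresponds to $\alpha_0=2\pi/3$. Write $\phi=\alpha-\alpha_0$. A state $(v,w)$ carried by this one eigenvalue has ratio $\delta|v|/(\sqrt\Lambda|w|)$.

At $\lambda_0$ the sequences $U_j$ and $W_j$ have period three, with values $(1,-1,0)$ and $(1,-1-s,s)$. So the states $G^jg$ have ratios

$$r_0=\sqrt\Lambda,\qquad r_1=\sqrt\Lambda/(1+s),\qquad r_2=0.$$

None equals 1. We choose gains $a_0,a_1,a_2\in(0,L)$ such that

$$a_jr_j<L|r_j-1|,\qquad \Gamma:=\log(a_0a_1a_2/s^3)>0.\tag{4}$$

The first condition lets an $L$-Lipschitz radial map have gain $a_j$ near ratio $r_j$ and vanish near ratio 1. The second makes the orbit grow. They are compatible, because the supremum of $a_0a_1a_2/s^3$ under the first is

$$\frac{L^3(\sqrt\Lambda-1)(1+s-\sqrt\Lambda)}{\Lambda s^3}=\frac{L^3(1+s)}{s\Lambda(\sqrt\Lambda+1)(1+s+\sqrt\Lambda)}>\frac{L^3}{L_0^3}.$$

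### B. The cycle

Ordinary steps slowly desynchronize neighboring eigenvalues, so we interrupt them with weak steps. Let $J\asymp\log n$ be a multiple of 3. A *cycle* uses the following values of $\mu$, in order:

$$n;\quad\underbrace{1/\delta,\dots,1/\delta}_{J};\quad\mu_0,n;\quad\mu_1,n;\quad\dots;\quad\mu_{4N},n;\quad0.$$

The $J$ ordinary steps form a *climb*. The other $Q=8N+4$ steps are weak. Here $\mu_0=\lambda_0/(1+2s)$, and $\mu_1,\dots,\mu_{4N}$ are $N$ copies of $\lambda_+,\lambda_-,\lambda_-,\mu_*$. The constants $N$ and $\mu_*$ are chosen in Lemma 2.

Normalize the matrices of the cycle by using $G$ for ordinary steps and $H_n/n$ for $\mu=n$. Let $Y_i(\lambda)$ be the image of $h$ after $i$ steps. Define $\bar Y_i$ in the same way, with $H_n/n$ replaced by its limit $(v,w)\mapsto wg$.

Since $H_0$ has rank one, a full cycle maps $h$ exactly to a polynomial multiple of $h$. By (3) and

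$$H_\mu g=(-\lambda(1+\mu-\lambda),\ \mu-\lambda),\tag{5}$$

the multiplier in the limiting version is

$$-\lambda\,(\mu_0W_J-\lambda U_J)\,f(\lambda)^N,\qquad f=(\lambda_+-\lambda)(\lambda_--\lambda)^2(\mu_*-\lambda).\tag{6}$$

Let $p$ and $\bar p$ be the exact and limiting multipliers, both divided by the value of (6) at $\lambda_0$.

**Lemma 2.** *One can choose $N$ and $\mu_*$, depending only on $\delta$, so that the following hold.*

*(a) On the bulk, $|\bar p|=B|\cos\Theta|$. As functions of $\alpha$, $\Theta(\alpha_0)=0$, $\Theta'=J+O(1)$ and $\Theta''=O(1)$. The envelope $B$ does not depend on $J$, is smooth near $\alpha_0$, and satisfies $B(\alpha_0)=1$ and $B\le e^{-c\phi^2}$.*

*(b) On $\Omega$, the differences $Y_i-\bar Y_i$ and $p-\bar p$ and their first two derivatives are $\tilde O(1/n)$. At the points of $\{0\}\cup\Omega$ outside the bulk, $|p|=\tilde O(n^{-1/3})$.*

*(c) Every $\bar Y_i(\lambda_0)$ has a nonzero second component. At the input of a weak step its ratio is neither 0 nor 1.*

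*Proof.* Put $Z=(\mu_0-\lambda)e^{i\alpha}-s\mu_0$. Since $3\mid J$,

$$(\mu_0W_J-\lambda U_J)\sin\alpha=\operatorname{Im}(e^{iJ\phi}Z).$$

The choice of $\mu_0$ makes $Z(\alpha_0)$ purely imaginary. Also $Z$ never vanishes: $Z(0)$ and $Z(\pi)$ are positive, and elsewhere $\operatorname{Im}Z=0$ forces $Z=-s\mu_0$. We take $\Theta=J\phi+\arg(Z/Z(\alpha_0))$, and we take $B$ proportional to $\lambda|Z||f|^N/\sin\alpha$.

We have $\lambda_+-\lambda_0=1/s$ and $\lambda_0-\lambda_-=3/s$. Hence, for $\mu_*=\lambda_-$, the function $|f|$ has a unique and nondegenerate maximum on the bulk, at $\lambda_0$. The envelope is stationary at $\lambda_0$ when

$$\frac{d}{d\lambda}\log\frac{\lambda|Z|}{\sin\alpha}\Big|_{\lambda_0}+N\Big(\frac1{\lambda_0-\mu_*}-\frac s3\Big)=0.$$

This has a solution $\mu_*=\lambda_-+O(1/N)$. For large $N$, $\log B$ is strongly concave in a fixed neighborhood of $\lambda_0$. Outside that neighborhood $B\le C(1-c)^{N-1}<1/2$, because $|f|/\sin\alpha$ is bounded. This proves (a).

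Part (b) follows from $\|G^j\|\le CJ$ on $\Omega$, the derivative bounds on $U_j$, and $f(\lambda_\pm)=0$. At zero, each normalized step with $\mu=n$ divides $v$ by $n$.

For (c), the inputs of weak steps are multiples of $h$, $g$ or $H_{\mu_i}g$. The first two have ratios $(1+s)/\sqrt\Lambda>1$ and $\sqrt\Lambda>1$. By (5), the values $\mu=\mu_0,\lambda_+,\lambda_-$ give

$$\frac{2+s}{2\sqrt\Lambda}<1,\qquad\sqrt\Lambda(1+s)>1,\qquad\sqrt\Lambda(1-s/3)>1.$$

The last inequality holds because $\Lambda(1-s/3)^2-1=s(3+4s-5s^2+s^3)/9$. It persists for $\mu_*$ when $N$ is large. The second components are nonzero since $W_j(\lambda_0)\neq0$ and $\mu_i\ne\lambda_0$. ∎

### C. The preparation

Let $T=K_1J$, where $K_1$ is a large integer constant. Using the Fejér kernel $\mathcal K(\phi)=\big(\frac{\sin(T\phi/2)}{T\sin(\phi/2)}\big)^2$, define

$$q=\pm[\mathcal K(\alpha-\alpha_0)+\mathcal K(\alpha+\alpha_0)]=\sum_{j<T}q_jU_j .$$

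Its degree is exactly $T-1$, since $\cos((T-1)\alpha_0)\ne0$. Choose the sign so that $q_{T-1}>0$. On the bulk,

$$|q|\le C(1+T|\phi|)^{-2},\qquad |q|\ge c\ \text{ if }|\phi|\le1/T.\tag{7}$$

Let $n_t=\|(q_{T-t},\dots,q_{T-1})\|$, with $n_0=0$. For $t<T$ define $\psi_t\in[-\pi/2,\pi/2]$ by $\sin\psi_t=q_{T-1-t}/n_{t+1}$ and $\cos\psi_t=n_t/n_{t+1}$. In particular $\psi_0=\pi/2$.

For a small constant $\gamma\le e^{-5}$, the intended run is as follows.

- At step $t<T$, return $x_o+\gamma s(\cos\psi_t\,v^t+\sin\psi_t\,R_tu)$.
- At steps $T$ and $T+1$, take weak steps with $\mu=n$ and $\mu=0$.
- From step $T+2$ on, repeat the cycle.

### D. The noise level as a clock

The denoiser is not told $t$. We therefore give each step its own nominal log-scale $\ell_t$. Put $\ell_t=\log(\gamma^t\|x_o\|/s)$ for $t\le T$, and $\ell_{T+1}=\ell_T-20\log n$.

For $t>T$, the nominal state is $g(\lambda_0)$ if $t=T+1$, and otherwise the appropriate $\bar Y_i(\lambda_0)$. Let $\bar\rho_t$ be its ratio. Let $\beta_t$ be the factor by which that step's $H_\mu(\lambda_0)$ multiplies $|w|$, with $\beta_t=n$ when $\mu=n$. We choose nominal gains $\bar a_t$ and set

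$$\ell_{t+1}=\ell_t+\log(\bar a_t\beta_t).\tag{8}$$

Along a climb we use $a_0,a_1,a_2$ periodically, so $\ell_t$ rises by $\Gamma$ every three steps. After a small change of the $a_j$ preserving (4), a climb visits three distinct residues modulo $\Gamma$. Choose starting residues for even and for odd climbs, at fixed offsets from $\ell_{T+1}$. We require that the six resulting residues and that of $\ell_{T+1}$ be distinct.

At each weak step $t>T$, choose $\bar a_t$ so that $\ell$ drops by an amount in $[21\log n,21\log n+\Gamma)$. The step must land on the residue of $\ell_{T+1}$ if the next step is weak, and on the required starting residue otherwise. Then $cn^{-22}\le\bar a_t\le Cn^{-21}$.

Finally choose $J\ge\log n$ with $\Gamma J/3\ge66Q\log n$. A climb is then at least three times as high as the descent that follows it. Distinct climbs of the same parity occupy disjoint ranges, and so do distinct descents. Consequently:

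- The numbers $\ell_t$, $t>T$, are separated by a positive constant independent of $J$, $T$ and $\gamma$.
- We have $\ell_t\ge\ell_0-C\log n+ct$ for all $t$.

### E. The denoiser

Choose a small constant $\eta$ such that the $\ell_t$, $t>T$, are $5\eta$ apart, and the nominal ratios of the weak steps after $T$ are at least $5\eta$ from 0 and 1. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\eta,\eta]$, and zero outside $(-2\eta,2\eta)$.

For a weak step $t>T$ with parameter $\mu$, define the profile

$$\Phi_t(\rho)=\bar a_t\,\chi(\rho-\bar\rho_t)\,\rho E_\mu(\rho).$$

For an ordinary step $t>T$, take a smooth, compactly supported $\Phi_t$ on $[0,\infty)$ with $|\Phi_t'|\le e^{-2\eta}L$. It must be linear near zero, equal $\bar a_t\rho$ for $|\rho-\bar\rho_t|\le\eta$, and vanish for $|\rho-1|\le3\eta$. By (4), the three profiles needed exist if $\eta$ is small.

Choose smooth functions of $\ell$ with bounded derivatives:

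- $\iota_1$ increases from 0 to 1 on $[\ell_T+1,\ell_T+2]$ and is constant on either side.
- $\iota_2$ decreases from 1 to 0 on $[\ell_T+2,\ell_T+3]$ and is constant on either side.
- $\psi$ equals $\psi_t$ on $[\ell_t-1,\ell_t+1]$ for $t<T$. It equals $\pi/2$ for $\ell\le\ell_T+3$ and for $\ell\ge\ell_0$.

For $V\in\mathbb R^n$ and $\rho=\|V\|$, set

$$
\begin{aligned}
F(\ell,V)={}&\chi(\rho-1)\big[\iota_1\gamma s(\cos\psi\,V+\sin\psi\,u)+\iota_2n^{-21}E_n(\rho)V\big]\\
&+\sum_{t>T}\chi(\ell-\ell_t)\,e^{\ell_t-\ell}\,\Phi_t(\rho)\,V/\rho .
\end{aligned}\tag{9}
$$

With $R=\sigma\sqrt n$, our denoiser is

$$D_\sigma(x_o+v)=x_o+R\,F(\log R,v/R).$$

**Lemma 3.** *If $\gamma$ is small enough, this family satisfies (i) and (ii) of Theorem 1 for every $\omega$.*

*Proof.* At most one term of the sum is active at any $\ell$. Its support in $V$ is disjoint from that of the first line of (9), and its Lipschitz constant is at most $e^{2\eta}\sup|\Phi_t'|\le L$. The first line has Lipschitz constant at most $C\gamma/\eta+o(1)\le L$. Both $F$ and $\partial_\ell F$ are bounded and supported in $\|V\|\le C$. Since $\partial_\sigma D_\sigma=\sqrt n\,[F+\partial_\ell F-(\nabla_VF)V]$, property (i) follows.

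We have $\mathcal R(\sigma,x_o)=\sigma^2\mathfrak m(\log R)$, where $\mathfrak m(\ell)=\mathbb E\|F(\ell,\epsilon/\sqrt n)\|^2$. The event $|\rho-1|>\eta$ contributes $O(e^{-cn})$ to $\mathfrak m$ and to $\mathfrak m'$. Cross terms between $u$ and $V$ vanish by symmetry, and $\cos\psi=0$ wherever $\iota_2\ne0$. Therefore

$$\mathfrak m=\iota_1^2\gamma^2\delta+\iota_2^2n^{-42}e_n+O(e^{-cn}),\tag{10}$$

where $e_n=1+o(1)$ does not depend on $\ell$. The remainder also has derivative $O(e^{-cn})$. In particular, $\mathfrak m\le\kappa$ for small $\gamma$.

For $\ell\le\ell_T+2$, the main terms of (10) are nondecreasing and their sum is at least $n^{-42}/2$. For larger $\ell$ we have $\mathfrak m=\gamma^2\delta+o(1)$ and $\mathfrak m'=o(1)$. In both ranges

$$2\mathfrak m+\mathfrak m'\ge n^{-42}/2,\tag{11}$$

so the risk increases with $\sigma$. ∎

## V. Analysis of D-AMP

### A. The first $T$ iterations

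**Lemma 4.** *D-AMP performs the intended steps $t<T$. For $t\le T$ we have $\log R_t=\ell_t+o(1)$ and $\rho_t=1+o(1)$, and Theorem 1(iii) holds. At time $T$ the state is a positive multiple of $\sum_{j<T}c_j(P_j,U_j)(\mathbf M)u$, where $c_j=q_j+\tilde O(n^{-1/4})$.*

*Proof.* The initial state is $-h(\mathbf M)x_o$. Lemma 1 and (E2) give $sR_0=\|x_o\|(1+\tilde O(n^{-1/4}))$ and $\rho_0=1+o(1)$. Since $\psi_0=\pi/2$, the next state is $\gamma sR_0\,h(\mathbf M)u$.

Suppose the state at time $t\ge1$ is $\sum_{j<t}c^t_j(P_j,U_j)(\mathbf M)u$. By Lemma 1, both $sR_t$ and $s\|v^t\|$ equal $\|c^t\|(1+\tilde O(n^{-1/4}))$. Also $\langle v^t,u\rangle=o(R_t)$, because $P_{-1}$ is constant. If $t<T$ and $|\log R_t-\ell_t|<1$, then (9) performs the intended step, and (2) gives

$$c^{t+1}=\gamma\,(sR_t\sin\psi_t,\ c^t\cos\psi_t).$$

The vectors $\bar c^t=\gamma^t\|x_o\|(q_{T-t},\dots,q_{T-1})/n_t$ obey the same recursion with $\|\bar c^t\|$ in place of $sR_t$. Hence

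$$\|c^{t+1}-\bar c^{t+1}\|\le\gamma\|c^t-\bar c^t\|+\gamma\|c^t\|\,\tilde O(n^{-1/4}).$$

Over $T$ steps the relative error remains $\tilde O(n^{-1/4})$, which closes the induction.

Finally, $\|x^{t+1}-x_o\|=(1+o(1))\gamma sR_t=(1+o(1))\gamma^{t+1}\|x_o\|$ for $t<T$. By (10), $\theta^t=(1+o(1))\gamma^{2t}\theta^0$ for $t\le T$. This proves (iii). ∎

### B. The band stays narrow

Consider the intended run from time 1 onward. Up to positive scalars, its states depend only on $\mathbf M$ and $u$. They do not depend on $\omega$, on $x_o$, or on the gains used from time $T$ on.

By Lemma 4, in this run $v^{T+1}$ is a multiple of $\tilde q(\mathbf M)u$, where

$$\tilde q=-\lambda q+\tilde O(n^{-1/4})\ \text{ on }\Omega,\qquad\tilde q(0)=\tilde O(1/n).$$

After $k$ cycles and $i$ further steps, the state is exactly a multiple of $(Y_ip^k\tilde q)(\mathbf M)u$. Let $\pi_k$ be the probability measure proportional to $\tilde q^2p^{2k}\,d\nu$.

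**Lemma 5.** *For large $n$ and every $k\ge0$,*

$$\int(\lambda-\lambda_0)^2\,d\pi_k\le C/T^2,$$

*where $C$ depends only on $\delta$.*

The proof is in Appendix A.

Write $Y_i=(Y_i^v,Y_i^w)$. Up to a common factor, $\|v\|$ and $R$ are the $L^2(\pi_k)$ norms of $Y_i^v$ and $\sqrt\lambda\,Y_i^w/s$. On $\{0\}\cup\Omega$, these two functions differ from their nominal values by at most

$$CJ|\lambda-\lambda_0|+\tilde O(1/n).$$

Near $\lambda_0$ this follows from $|U_j'|\le CJ$, and away from it from $|U_j|\le CJ$. Lemma 5 now gives, for every $t>T$ in the intended run,

$$\rho_t=\bar\rho_t+O(1/K_1),\qquad \frac{R_{t+1}}{R_t}=(\text{gain at step }t)\cdot\beta_t\,(1+O(1/K_1)).\tag{12}$$

For $t=T+1$, use $\pi_0$ and the fact that $w^{T+1}$ has multiplier $-\tilde q/\lambda+\tilde O(n^{-1/4})$ on $\Omega$. The constants in (12) depend only on $\delta$.

**Lemma 6.** *For large $K_1$ there is a deterministic $\omega$, independent of $x_o$, such that with probability $1-o(1)$ the ratio is regular at every weak step of the intended run.*

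The proof is in Appendix B.

### C. Proof of Theorem 1

Take $K_1$ so large that the errors in (12) are less than $\eta/4$, and take $\omega$ from Lemma 6. Lemmas 3 and 4 give (i)–(iii).

At time $T$, only the term with $\iota_2$ is active in (9). It performs the intended weak step with gain $n^{-21}(1+o(1))$. Since $w^{T+1}$ is this gain times $v^T+nw^T$, we get $\log R_{T+1}=\ell_{T+1}+o(1)$.

Suppose that D-AMP has followed the intended run up to time $t>T$, and that $|\log R_t-\ell_t|<\eta$. By (12), $|\rho_t-\bar\rho_t|<\eta$. Only term $t$ of (9) is then active, and its cutoffs equal 1 near the input. It performs the intended step, by regularity if the step is weak. Its gain is

$$\bar a_t\,e^{\ell_t}R_t^{-1}(1+O(1/n)).$$

The factor $e^{\ell_t}/R_t$ removes the current error in the scale. By (8) and (12), $|\log R_{t+1}-\ell_{t+1}|<\eta$, so the induction continues for all $t$.

Whenever $\bar\rho_t\ne0$, we obtain $\|x^{t+1}-x_o\|\ge cn^{-22}e^{\ell_t}$. The same bound holds for $t\le T$. Two consecutive steps never both have nominal ratio zero. Since $\ell_t\ge\ell_0-C\log n+ct$, property (iv) follows. ∎

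### D. Proof of Theorem 2

Use the construction with $L=3$ and $\|x_o\|=\sqrt n$, and take $u$ orthogonal to all block-constant vectors. Let $t_*$ be the first step of any climb at which the nominal ratio is $r_0$ and $\ell_t\ge\ell_0+\max\{0,\log(2/a_0)\}$. Then $t_*=O(\log n)$, and in the run of Theorem 1 we have $\|x^{t_*+1}-x_o\|\ge\|x_o\|$. Choose $\ell_*=\ell_0+O(1)$ with $\ell_t\le\ell_*-1$ for all $t\le t_*$.

Let $\iota_3$ increase smoothly from 0 to 1 on $[\ell_*,\ell_*+1]$, and put $\tilde F=(1-\iota_3)F+\iota_3\gamma su$. This agrees with $F$ when $|\rho-1|\le\eta$, so (10) and (11) still hold.

Let $\vartheta$ be smooth and odd, with $0\le\vartheta'\le3$ and $\vartheta=1$ on $[1/2,\infty)$. Let $\Pi(x)$ replace every entry of $x$ by $\vartheta$ of its block mean. Define

$$D_\sigma(x)=\Pi(x)+R\,\tilde F\big(\log R,(x-\Pi(x))/R\big).$$

Since $\Pi$ is 3-Lipschitz and $I-\Pi$ is 2-Lipschitz, $D_\sigma$ is 9-Lipschitz.

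*Risk.* If $\log R\ge\ell_*+1$, then

$$\mathcal R(\sigma,x_o)=\gamma^2\delta\sigma^2+\tfrac1n\mathbb E\|\Pi(x_o+\sigma\epsilon)-x_o\|^2.$$

The second term is at most $9k\sigma^2/n$. It is nondecreasing in $\sigma$ because $\vartheta$ is monotone.

Otherwise $\sigma=O(1)$. Then $\Pi=x_o$ near $x_o+\sigma\epsilon$, except with probability $e^{-c\log^3n}$. The squared error and its derivative in $\log\sigma$ are at most $C\sigma^2(n+\|\epsilon\|^2)$ in absolute value. So the exceptional event changes $\mathfrak m$ and $\mathfrak m'$ by less than any power of $1/n$. By (10) and (11), the family is proper of level $\kappa$ and monotone.

*Trajectory.* It suffices to show that, in the run of Theorem 1, all block means of $v^t$ are $o(1)$ for $t\le t_*$. The two denoisers then agree near every input, so their divergences agree as well.

For $t\ge1$, $v^t$ is a multiple of a polynomial in $\mathbf M$ applied to $u$, and the coefficients of this polynomial depend only on $\nu$. By rotational invariance, its component in $u^\perp$ has a uniformly distributed direction. Moreover $\|v^t\|=O(\sqrt n)$. Concentration on the sphere and a union bound show that, with high probability, all block means are $O(\sqrt{k\log n/n})=o(1)$.

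For $t=0$ use rotations fixing $x_o$, together with $\langle v^0,x_o\rangle=\|\mathbf Ax_o\|^2-n=o(n)$. Taking $T'=t_*+1$ completes the proof. ∎

## VI. Conclusions

Properness, monotonicity and Lipschitz continuity do not imply that D-AMP converges, at any undersampling ratio and however small the level of the denoiser. This contradicts neither state evolution at a fixed iteration nor Proposition 1 of [1] as a statement about the scalar recursion. What fails is the inference from that recursion to exact recovery.

Our denoisers are designed to fail, and we claim nothing about practical ones such as BM3D. The proof uses noiseless measurements, the exact divergence in (1), and noise levels at which the risk is far below $\kappa\sigma^2$. It does not cover the Monte Carlo divergence estimate of [1]. It remains open whether D-AMP can diverge when the risk is also bounded below by a fixed multiple of $\sigma^2$.

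## Appendix

### A. Proof of Lemma 5

First let $k\le J^3$. At a cost of $\tilde O(n^{-1/4})$ in each integral, we may replace $\nu,\tilde q,p$ by $\nu_*,-\lambda q,\bar p$ and drop the atom at zero. The density of $\nu_*$ in $\alpha$ is bounded above, and it is bounded below near $\alpha_0$. Put

$$b=\min\Big\{\frac1T,\frac1{J\sqrt{k+1}}\Big\}.$$

For $|\phi|\le b/4$, Lemma 2 and (7) give $q^2\bar p^{2k}\ge c$. So the normalizing constant of $\pi_k$ is at least $cb$.

By (7), the unnormalized second moment is at most

$$\frac C{T^2}\int(1+T|\phi|)^{-2}\cos^{2k}\Theta\,d\alpha.$$

Split the integral into the intervals $|\Theta-j\pi|\le\pi/2$. On each of them, $\int\cos^{2k}\Theta\,d\alpha\le C/(J\sqrt{k+1})$. Since also $\int(1+T|\phi|)^{-2}d\alpha\le2/T$, the interval $j=0$ contributes at most $Cb$. For $j\ne0$ we have $|\phi|\ge c|j|/J$, so the contribution is at most

$$C\Big(\frac J{Tj}\Big)^2\frac1{J\sqrt{k+1}}\le\frac{Cb}{j^2}.$$

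Summing over $j$ proves the claim for $k\le J^3$.

Now let $k>J^3$. The interval $|\lambda-\lambda_0|\le J^{-3}$ has $\nu$-mass at least $cJ^{-3}$. On it,

$$|\tilde q|\ge c,\qquad |p|\ge1-CJ^{-4}.\tag{13}$$

At every eigenvalue with $|\lambda-\lambda_0|\ge1/T$, Lemma 2 gives $|p|\le1-c/T^2$. These eigenvalues therefore have total $\pi_k$-mass at most

$$CJ^3e^{-ck/T^2}\le CJ^3e^{-cJ/K_1^2}=o(T^{-2}).$$

The other eigenvalues contribute at most $T^{-2}$ to the second moment. ∎

### B. Proof of Lemma 6

There are infinitely many weak steps, so a direct union bound fails. We first show that their ratios converge at a polynomial rate.

Let $I=\{|\lambda-\lambda_0|\le c_1/J\}$, with $c_1$ so small that $|\Theta|\le\pi/4$ on $I$. By Lemma 2, $(\log|p|)''\le-cJ^2$ on $I$. Its maximizer $\lambda^*$ is deterministic and interior. We claim that with probability $1-o(1)$:

1. No eigenvalue is within $n^{-3}$ of $\lambda^*$.
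2. No two eigenvalues in $I$ on opposite sides of $\lambda^*$ have values of $\log|p|$ within $n^{-7}$ of each other.

Write $\mathbf M=\tau\bar{\mathbf M}$ with $\tau=\operatorname{tr}\mathbf M/n$. Then $\tau\sim\chi^2_{mn}/(mn)$ is independent of $\bar{\mathbf M}$ and has density at most $Cn$. Condition on the eigenvalues $\bar\lambda_i$ of $\bar{\mathbf M}$, and restrict to $\tau\in[1/2,2]$. Each eigenvalue violates the first claim with probability $O(n^{-2})$.

For the second claim, fix a pair $i,j$. The values of $\tau$ for which $\tau\bar\lambda_i\le\lambda^*-n^{-3}$ and $\tau\bar\lambda_j\ge\lambda^*+n^{-3}$, with both in $I$, form an interval. On it, $\log|p(\tau\bar\lambda_i)|-\log|p(\tau\bar\lambda_j)|$ has derivative at least $cn^{-3}$. A near tie thus has probability $O(n^{-3})$. Union bounds prove both claims.

Let $\lambda^\dagger$ be an eigenvalue maximizing $|p|$. By (13) and Lemma 2, it lies within $CJ^{-2}$ of $\lambda_0$. Hence $\lambda^\dagger\in I$ and $|\tilde q(\lambda^\dagger)|\ge c$. Every eigenvalue $\lambda$ satisfies

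$$|p(\lambda)|\le|p(\lambda^\dagger)|\exp(-n^{-8}|\lambda-\lambda^\dagger|).$$

In $I$, on the same side of $\lambda^*$, this follows from concavity and the first claim. On the other side it follows from the second claim. Outside $I$ it follows from (13) and $|p|\le1-c/J^2$.

Together with (E3), this yields

$$\int|\lambda-\lambda^\dagger|\,d\pi_k\le Cn^4\sup_{x\ge0}xe^{-2kn^{-8}x}\le Cn^{12}/k.$$

The ratio after $k$ cycles and $i$ further steps satisfies

$$\rho_{k,i}^2=\delta\int(Y_i^v)^2d\pi_k\Big/\int\lambda(Y_i^w)^2d\pi_k .$$

Both integrands are $\tilde O(1)$-Lipschitz on $\{0\}\cup\Omega$. At the input of a weak step, both integrals are bounded below for large $K_1$, by Lemmas 2(c) and 5. Hence $\log\rho_{k,i}$ is within $n^{13}/k$ of its limit as $k\to\infty$.

Splitting at $k=n^{17}$, we see that the log-ratios of all weak steps lie in a union of $O(n^{17})$ points and $Q$ intervals of length $2n^{-4}$. This set does not depend on $\omega$. Draw $\omega$ uniformly from $[0,n^{-3}]$. The probability that some ratio is not regular is at most

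$$O(n^{17})\cdot n^{-18}+Q\,\frac{2n^{-4}+n^{-21}}{n^{-3}}=O(1/n).$$

By Fubini's theorem, some fixed $\omega$ works with probability $1-o(1)$ over $\mathbf A$. The argument involves only $\mathbf M$ and $u$, so this $\omega$ does not depend on $x_o$. ∎

## References

[1] C. A. Metzler, A. Maleki, and R. G. Baraniuk, "From denoising to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1406.4175.

[2] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[3] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, vol. 9, 2020; arXiv:1708.03950.

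[5] C. Rush and R. Venkataramanan, "Finite sample analysis of approximate message passing algorithms," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] G. Li and Y. Wei, "A non-asymptotic distributional theory of approximate message passing for sparse and robust regression," preprint, 2024.

[7] S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] M. Lovig, T. Wang, and Z. Fan, "On universality of non-separable approximate message passing algorithms," arXiv:2506.23010, 2025.

[9] K. R. R. Ranasinghe, T. Takahashi, and G. T. F. de Abreu, "On the state evolution of approximate message passing with discontinuous denoisers," arXiv:2610.08256, 2026.

[10] S. X. Liu, T. Adhikari, and P. Pandit, "Precise asymptotics of non-convex M-estimators," arXiv:2611.30798, 2026.

[11] F. Pedregosa and D. Scieur, "Acceleration through spectral density estimation," *Proc. ICML*, 2020.

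[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[13] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," preprint, 2023.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[15] F. Götze and A. Tikhomirov, "Rate of convergence in probability to the Marchenko–Pastur law," *Bernoulli*, vol. 10, 2004.
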